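# Match-Sync: Robust Global Camera Pose Recovery from One Keypoint Match per Edge of an Expander

Claude

*Autonomous unpublished manuscript*

**Abstract.** We introduce Match-Sync, a polynomial-time algorithm that recovers the rotations and locations of $n$ calibrated cameras when each edge of the viewing graph carries a single keypoint match. In this regime no edge determines a relative pose, and every cycle is consistent. We assume that the viewing graph and its subgraph of true matches are sufficiently strong spectral expanders, that the cameras do not concentrate near a line, and that the scene points are independent and do not concentrate near a quadric. Any fixed fraction $q<1$ of the matches may be diffuse random mismatches. An adversary may further rewrite a fixed fraction $\epsilon<(1-q)/4$ of the matches at every camera. Under small bounded noise, 99% of the poses are recovered to within a constant multiple of the noise level. Without noise, and with no three cameras collinear, all poses converge to the ground truth at a linear rate. Thus $O(n)$ matches suffice on suitable bounded-degree graphs, and $O(n\log n)$ suffice on Erdős–Rényi graphs. Both orders and the threshold $(1-q)/4$ are optimal. We also characterize the multigraphs of generic matches that determine the poses locally. The constants are large, and the contribution is theoretical.

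## 1 Introduction

Structure-from-Motion (SfM) reconstructs cameras and a scene from keypoints matched between images. Its standard pipelines begin with two-view geometry: five or more matches between two images give an essential matrix [8]. A global pipeline then synchronizes the relative rotations, estimates pairwise directions, and solves for the locations. Pairs with few matches are discarded.

Cycle-Sync, by Li, Shi and Lerman [1], is such a pipeline. It detects corruption through inconsistent 3-cycles, and in its experiments it drops pairs with fewer than 20 inliers. Its theorem concerns the initialization of the location stage, after rotations and directions have been supplied. Its authors ask for a guarantee covering pose estimation as a whole, and they name graphs without well-shaped triangles as a limitation.

We give a guarantee that runs from matches to poses, using only pairs that such a pipeline would discard. Let $G=([n],E)$ be the viewing graph. Camera $i$ has an unknown pose $g_i^*=(R_i^*,t_i^*)\in SO(3)\times\mathbb R^3$. Each edge carries one match $(x_{ij},x_{ji})\in S^2\times S^2$. A *true match* consists of the two bearings of an unknown scene point $X_{ij}$:

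$$
x_{ij}=R_i^{*\top}\frac{X_{ij}-t_i^*}{\|X_{ij}-t_i^*\|},\qquad
x_{ji}=R_j^{*\top}\frac{X_{ij}-t_j^*}{\|X_{ij}-t_j^*\|}.
$$

The goal is to recover all poses up to a similarity $\Phi(R,t)=(OR,sOt+b)$, where $O\in SO(3)$, $s>0$ and $b\in\mathbb R^3$.

A match gives only one scalar equation on two poses. On a random graph of logarithmic degree, no group of between two and $n/\mathrm{polylog}(n)$ cameras is determined by its own matches. Such a group can even fit arbitrary matches exactly (Proposition 2.5). There is thus no small seed for incremental SfM and no inconsistent cycle to detect. We show that the global problem can nevertheless be solved in polynomial time.

### 1.1 Relevant previous works

Recovery guarantees under corruption are known for ShapeFit [2], LUD [3], and the truncated version [1] of the AAB statistic [4], called T-AAB. They take pairwise directions in a common frame as input. Hand, Lee and Voroninski [5] work with corrupted point correspondences, but assume known orientations. The recent TriDE [6] provably repairs directions under random corruption. It needs known rotations, several matches per edge, and triangles. Cycle-edge message passing [7] treats rotations, given a relative rotation on every edge.

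Closest to our setting is structure-less resection [9, 10], which registers one new camera from six pairwise matches to cameras that are already known. We know of no earlier recovery guarantee with unknown rotations and one match per edge, even without corruption.

We borrow several tools. Subspace enumeration for finite constraint problems appears in [11]. Lemma A.4 is a form of the threshold-rank bounds of [12, 13]. Lemma A.2 uses the large ghost sample of [14]. Lemma A.3 rests on [15] and is in the spirit of [16]. The final correction rounds follow expander decoding [17]. The proof of Theorem 2.4 uses the tree decompositions of Tay [18] and Whiteley [19].

### 1.2 Contributions

1. Under assumptions (A1)–(A3) below, we recover rotations and locations together from single corrupted matches, in polynomial time and without an initial guess. The graph may have bounded degree and no triangles.
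2. We prove that the corruption threshold $(1-q)/4$ is optimal, even for Gaussian cameras and scene points.
3. We extend the five-point count to $n$ views. Generic matches determine the poses locally exactly when they contain three spanning trees and a disjoint edge set satisfying the parallel-rigidity count.

## 2 The Match-Sync Framework

Section 2.1 gives the model, §2.2 the algorithm, §2.3 its guarantee, and §2.4 the limits of recovery.

### 2.1 Formulation for pose estimation from single matches

Fix $q\in[0,1)$, $0\le\epsilon<(1-q)/4$ and $K\ge2$, and put

$$
\xi=\frac{1-q}{4}-\epsilon,\qquad \omega=\frac{\xi^2}{100}.
$$

The graph, the poses and a hidden set $E_0\subseteq E$ are deterministic. Independently across edges, each edge of $E_0$ receives a true match of a random scene point, and each other edge receives a random mismatch. Their laws are unknown and may differ between edges. We call these the *original* matches.

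An adversary who sees everything then chooses $E_b\subseteq E$ of maximum degree at most $\epsilon d$, with $d$ as in (A1). It replaces the matches on $E_b$ arbitrarily, and it moves every other bearing by at most $\sigma$. The algorithm receives $G$, the resulting matches, and $d,q,\epsilon,K$.

Matrix norms are operator norms unless marked $F$. A graph is a *$(d,\lambda)$-expander* if its degrees lie in $[(1-\lambda)d,(1+\lambda)d]$ and $\|W-\mathbf 1\mathbf 1^\top/n\|\le\lambda$, where $W$ is its adjacency matrix divided by $d$. Camera $j$ is *$M$-clear* of a line $\ell$ if $\|t_j^*\|\le M$ and $\operatorname{dist}(t_j^*,\ell)\ge1/M$.

- **(A1) Graph.** $G$ is a $(d,\lambda)$-expander, and $([n],E_0)$ is a $((1-q)d,\lambda)$-expander.
- **(A2) Cameras.** The locations are distinct. For every line, all but at most $\omega n$ cameras are $K$-clear of it.
- **(A3) Matches.** Each mismatch has density at most $K$ with respect to the uniform law on $S^2\times S^2$. Each scene point $X$, with $\tilde X=(X,1)$, satisfies
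$$
\Pr\big(|\tilde X^\top Q\tilde X|\le\tau\|Q\|\,\|\tilde X\|^2\big)\le K\tau^{1/K}
$$
for all $\tau>0$ and all nonzero symmetric $4\times4$ matrices $Q$.

The rotations are arbitrary, and the cameras may be coplanar. Condition (A3) keeps the scene from concentrating near quadrics, which include the classical critical surfaces [20].

A match closes a triangle whose third vertex is the scene point. For trial poses $g_i=(R_i,t_i)$, let $\gamma_{ij}=(t_i-t_j)/\|t_i-t_j\|$. We measure the inconsistency of this triangle by

$$
r_{ij}(g_i,g_j)=\operatorname{dist}\big(0,\operatorname{conv}\{\gamma_{ij},\,R_ix_{ij},\,-R_jx_{ji}\}\big),\tag{1}
$$

with $r_{ij}=\infty$ if $t_i=t_j$. This is an analogue of the AAB statistic [4]. It vanishes for true poses and a true match. It is invariant under similarities, so shrinking a configuration does not reduce it.

Given a configuration $g=(g_1,\dots,g_n)$, the *support* of a pose $h$ for camera $i$ at tolerance $\eta$ is

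$$
s_i(h;g,\eta)=\frac1d\,\#\{j: ij\in E,\ r_{ij}(h,g_j)\le\eta\}.
$$

We call $g$ *$\eta$-consistent* if $s_i(g_i;g,\eta)\ge\frac34(1-q)$ for all but at most $5\omega n$ cameras. Errors are measured by

$$
D\big((R,t),(R',t')\big)=\|R-R'\|+\|t-t'\|,\qquad
\operatorname{err}(g)=\inf_\Phi\max_iD(\Phi g_i,g_i^*).
$$

### 2.2 Solution by repeated spectral search

Each round gives every camera a constant number of trial poses. If we knew the support of each trial pose against the best trial poses of the neighbors, every camera could choose on its own. This unknown vector of supports is close to an eigenspace of bounded dimension, so we can enumerate it. A consistency test then selects an accurate candidate, and the search radius is halved.

The subroutine $\mathrm{Resect}(g,\eta)$ updates all cameras in parallel. For camera $i$, it finds the first tolerance among $\eta,2\eta,4\eta,\dots$ at which some pose has support at least $(1-q)/2$ against $g$, and it returns such a pose. This is a semialgebraic feasibility problem in fixed dimension.

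The constants $\eta_0,C_1,\theta,k$ below depend only on $(q,\epsilon,K)$ and are fixed in Appendix A.

**Algorithm 1 (Match-Sync).** Set $g_i=(I,0)$ for all $i$, and $\eta=\eta_0$. Repeat the following $T\ge1$ times.

1. For each $i$, choose poses $g_i^1,\dots,g_i^k$ forming a $\theta\eta/(24K^2)$-net of the $D$-ball of radius $C_1\eta$ about $g_i$.
2. Form the symmetric $kn\times kn$ matrix
$$
L_{(i,a),(j,b)}=\tfrac1d\,\mathbf 1\{ij\in E,\ r_{ij}(g_i^a,g_j^b)\le\theta\eta\}.
$$
Let $\mathcal V$ be the span of its eigenvectors whose eigenvalues have absolute value at least $\omega$.
3. For each $y$ in an $\omega\sqrt n$-net of the ball of radius $2\sqrt{kn}$ in $\mathcal V$, give camera $i$ the pose $g_i^a$ that maximizes $y_{i,a}$. Apply $\mathrm{Resect}(\cdot,\theta\eta)$ to this configuration.
4. If none of the results is $\eta/2$-consistent, leave the loop. Otherwise replace $g$ by one that is, rescale it so that the median of the $n^2$ distances $\|t_i-t_j\|$ is $1$, and halve $\eta$.

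Output the current configuration $\hat g$. Also output $\bar g$, obtained from $\hat g$ by applying $\mathrm{Resect}(\cdot,2^{-T})$ a total of $\lceil\log_2n\rceil$ times.

### 2.3 Why one match per edge is enough: theory for exact pose recovery

We count real arithmetic operations, including the extraction of real roots of univariate polynomials.

**Theorem 2.1.** *There are $\lambda_0>0$ and $C$, depending only on $(q,\epsilon,K)$, with the following property. Assume (A1)–(A3), $\lambda\le\lambda_0$ and $\sigma\le1/C$. Then Algorithm 1 uses at most $C(nT)^{O(1)}$ operations, with an absolute exponent. With probability at least $1-n^{-8}$, the following hold for every adversary and every $T$.*

*(a) For some similarity $\Phi$, all but at most $\xi^2n/10\le n/160$ cameras satisfy*
$$
D(\Phi\hat g_i,g_i^*)\le C(\sigma+2^{-T}).
$$

*(b) Suppose also that no three cameras are collinear. Let $M\ge n$ be the least number such that each camera is $M$-clear of the line through any two others. Then*
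$$
\operatorname{err}(\bar g)\le M^{C\log n}(\sigma+2^{-T})
$$
*whenever the right side is less than $1$.*

For $\sigma=0$, part (b) gives exact recovery in the limit. Accuracy $\delta$ takes $O(\log n\log M+\log(1/\delta))$ rounds.

In the *Gaussian model*, locations and scene points are standard Gaussian, and rotations and mismatches are uniform. All are independent of each other and of the graph.

**Corollary 2.2.** *In the Gaussian model, let $\sigma=0$ and $\epsilon<(1-q)/4$. There is $C=C(q,\epsilon)$ such that the following holds. Suppose that either*

- *$G\sim G(n,p)$ with $d=np\ge C\log n$, and each edge is a mismatch independently with probability $q$; or*
- *$q=0$, and $G$ is $d$-regular with $d\ge C$ and second largest adjacency singular value at most $3\sqrt d$.*

*Then, with probability $1-o(1)$, $\operatorname{err}(\bar g)\le e^{C\log^2n}2^{-T}$ whenever the right side is less than $1$.*

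Random regular graphs of fixed degree satisfy the singular value condition with high probability [25]. Hence $O(n)$ matches suffice.

| Method | Data per edge | Rotations | $p$ | Corrupted fraction per camera |
|---|---|---|---|---|
| ShapeFit [2] | direction | known | $\Omega(n^{-1/2}\log^{1/2}n)$ | $O(p^4/\log^3n)$ |
| LUD [3] | direction | known | $\Omega(n^{-1/3}\log^{1/3}n)$ | $O(p^{4/3}/\log^{9/2}n)$ |
| T-AAB [1] | direction | known | $\Omega(n^{-1/2}\log^{1/2}n)$ | $O(1/\log^{1/2}n)$ |
| Match-Sync, $q=0$ | one match | unknown | $\Omega(n^{-1}\log n)$ | any constant below $1/4$ |

*Table 1: Guarantees for Gaussian locations on $G(n,p)$. The first three rows follow Table 1 of [1], with its corruption bound divided by $p$.*

### 2.4 Limits of recovery

The order of $p$ is optimal, since $G(n,p)$ is disconnected with high probability when $np=o(\log n)$. The corruption threshold is optimal as well.

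**Theorem 2.3.** *Fix $\epsilon>(1-q)/4$. Consider the Gaussian model with $\sigma=0$, on any graph satisfying (A1) with $\lambda$ sufficiently small in terms of $(q,\epsilon)$. For every estimator $g$, some adversary forces $\Pr(\operatorname{err}(g)\ge1/2)\ge1/2$.*

The next result needs no expansion and allows several matches per pair. For an edge set $F$, let $V(F)$ be its set of endpoints.

**Theorem 2.4.** *Let a loopless multigraph on $n\ge2$ cameras carry one exact true match per edge, with generic locations and a separate generic scene point for each edge. Up to similarity, the ground truth is an isolated zero of the residuals (1) if and only if the multigraph contains four disjoint edge sets: three spanning trees and a set $F$ with*
$$
|F|=3n-4,\qquad |F'|\le3|V(F')|-4\quad\text{for all nonempty }F'\subseteq F.\tag{2}
$$

In particular, $6n-7$ matches are necessary. For $n=2$ these are the classical five. The total alone does not decide: a pentagon fails however many matches its sides carry, because $F$ can use only two per side.

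**Proposition 2.5.** *Let $G\sim G(n,p)$ with $1\le d=np=o(n^{1/3})$. With probability $1-o(1)$, every nonempty set of $m\le n/(36d^3)$ cameras spans fewer than $3m/2$ edges. Moreover, whatever matches these edges carry, some poses fit all of them exactly.*

By Theorem 2.4, no such set with $m\ge2$ is determined by its own generic matches.

## 3 Conclusion and Limitations

Under (A1)–(A3), robust polynomial-time pose recovery needs neither essential matrices nor informative cycles. It is possible with the optimal order of matches and up to the optimal corruption level.

The required degree and the constant in the running time are very large, and we report no experiments. The guarantee is for Match-Sync and says nothing about convergence of the Cycle-Sync iteration. Strong expansion excludes sequential viewing graphs, and (A3) excludes scenes with positive mass on a plane. The noise bound has a constant factor for most cameras, but a much larger factor for the worst one. Theorem 2.4 concerns local uniqueness only.

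---

# Supplementary Material

## A Proofs of theory

We first bound how often wrong poses fit the matches. We then show that consistency certifies accuracy, and conclude the main theorem.

Positive constants $C,c$ depend only on $(q,\epsilon,K)$ and may change between lines. We choose $\lambda_0$ last. Testing (A1) on the difference of the indicator vectors of two adjacent vertices gives $d\ge1/\lambda$. We may therefore assume that $d$ and $n$ exceed any given constant.

Let $r^0_{ij}$ be the residual (1) for the original match. Moving each of the three vectors in (1) by at most $a$ changes the residual by at most $a$. This gives the first two facts below.

- **(R1)** If $ij\notin E_b$, the residuals $r_{ij}$ and $r_{ij}^0$ differ by at most $\sigma$.
- **(R2)** Let $M\ge1$ and $\|t_i-t_j\|\ge1/M$. Moving each of the two poses by at most $\rho\le1/(4M)$ changes the residual by at most $4M\rho$.
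- **(R3)** The residual is at least one third of the absolute determinant of the three vectors. Indeed, every convex combination has a coefficient of at least $1/3$.

### A.1 Wrong poses rarely fit

For trial poses put $A_i=R_iR_i^{*\top}$, and let $\gamma_{ij}^*$ be the true direction. The error in the relative pose is

$$
\Delta_{ij}=\|A_i-A_j\|+\|\gamma_{ij}-A_i\gamma_{ij}^*\|+\|\gamma_{ij}-A_j\gamma_{ij}^*\|\le6.
$$

It is defined when $t_i\ne t_j$, is symmetric, and is invariant under similarities of the trial poses.

A pair of poses with $t_i\ne t_j$ *$\tau$-fools* an edge of $E_0$ if $r_{ij}^0<\tau\Delta_{ij}$. It $\tau$-fools an edge of $E\setminus E_0$ if $r_{ij}^0<\tau$. An edge is *$M$-proper* if $\|t_i^*\|,\|t_j^*\|\le M$ and $\|t_i^*-t_j^*\|\ge1/M$.

**Lemma A.1.** *Let $M\ge2$ and $0<\tau\le1$. A fixed pair of poses $\tau$-fools an $M$-proper edge with probability at most $M^C\tau^c$.*

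**Proof.** For a unit vector $\gamma$ and independent uniform unit vectors $y,y'$, the quantity $|\det(\gamma,y,y')|$ is $\|\gamma\times y\|$ times a uniform variable on $[0,1]$. So (R3) and (A3) give the bound $C\sqrt\tau$ for a mismatch.

Now let $ij\in E_0$, with scene point $X$. Put $e=\gamma_{ij}^*$, and let $u,v$ be the unit vectors from $t_i^*,t_j^*$ to $X$. With $w=A_i^\top\gamma_{ij}$ and $B=A_i^\top A_j$,

$$
r_{ij}^0=\phi(w,B):=\operatorname{dist}(0,\operatorname{conv}\{w,u,-Bv\}).
$$

Let $J=2ee^\top-I$. The four pairs $(w_0,B_0)\in\{\pm e\}\times\{I,J\}$ are the usual four decompositions of an essential matrix [20]. Let $\delta$ be the minimum of $\|w-w_0\|+\|B-B_0\|$ over them.

*Step 1: the essential matrix controls $\delta$.* Let $F=[w]_\times B$, where $[w]_\times z=w\times z$. Let $f$ be the Frobenius distance from $F$ to the line $\mathbb R[e]_\times$. Since $F$ and $[e]_\times$ have equal Frobenius norms, $F$ is within $\sqrt2f$ of one of $\pm[e]_\times$. As $w^\top F=0$, we get $\|w\times e\|\le Cf$. So $w$ is within $Cf$ of one of $\pm e$.

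It follows that $\|[e]_\times(B-sI)\|\le Cf$ for a sign $s$. Thus $B^\top$ is within $Cf$ of $sI$ on $e^\perp$. Rotations preserve cross products, so also $\|B^\top e-e\|\le Cf$. Hence $B$ is within $Cf$ of $I$ or $J$, and $\delta\le Cf$.

*Step 2: the residual is rarely much smaller than $\delta$.* Write

$$
(X-t_i^*)^\top F(X-t_j^*)=\tilde X^\top Q\tilde X
$$

with $Q$ symmetric. Put $b=\|t_i^*-t_j^*\|$. The substitution $X=t_j^*+bY$ turns this polynomial into $b^2(Y-e)^\top FY$.

The polynomial $(Y-e)^\top FY$ vanishes identically exactly when $F$ is skew and $e^\top F=0$, that is, when $F\in\mathbb R[e]_\times$. By linearity its coefficient norm is at least $cf$, and by rotational symmetry $c$ is independent of $e$. The substitution and the factor $b^2$ change coefficient norms by at most $M^C$. Hence $\|Q\|\ge M^{-C}\delta$.

Every side of the triangle $t_i^*t_j^*X$ has length at most $2M\|\tilde X\|$. So (R3) gives $r_{ij}^0\ge|\tilde X^\top Q\tilde X|/(12M^2\|\tilde X\|^2)$. By (A3), for $0<\alpha\le1$,

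$$
\Pr(r_{ij}^0<\alpha\delta)\le M^C\alpha^{1/K}.\tag{3}
$$

*Step 3: the three wrong decompositions have a large residual.* Let $\psi$ be the least sine of an angle of the triangle. We claim that $\phi(w_0,B_0)\ge\psi/3$ unless $(w_0,B_0)=(e,I)$.

If $B_0=J$, let $\nu$ be the inward unit normal to the side $t_i^*t_j^*$ in the plane of the triangle. It is orthogonal to $\pm e$ and has inner product at least $\psi$ with $u$ and $-Jv$. For $(-e,I)$, let $\nu$ be the inward unit normal to the side $t_i^*X$. It is orthogonal to $u$ and has inner product at least $\psi$ with $-e$ and $-v$. In either case, a convex combination with total weight $a$ on the two non-orthogonal vectors has norm at least $\max(a\psi,1-2a)\ge\psi/3$. This proves the claim.

Fix a unit vector $z\perp e$. The area formula for sines gives

$$
\psi\ge\frac{|z^\top(X-t_i^*)|}{4M^3\|\tilde X\|^2}.
$$

The expression $z^\top(X-t_i^*)$ is a quadratic form in $\tilde X$ of norm at least $1/2$. Therefore

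$$
\Pr(\psi<\alpha)\le M^C\alpha^{1/K}.\tag{4}
$$

*Conclusion.* Exclude the events in (3) and (4). If $\delta$ is attained at $(e,I)$, then $\Delta_{ij}\le2\delta$, so $r_{ij}^0\ge\alpha\Delta_{ij}/2$. Otherwise

$$
r_{ij}^0\ge\max(\alpha\delta,\ \alpha/3-\delta)\ge\alpha^2/6.
$$

In both cases $r_{ij}^0\ge\alpha^2\Delta_{ij}/36$. Take $\alpha=6\sqrt\tau$. If this exceeds $1$, the lemma is trivial. ∎

The algorithm reuses the matches at every scale, so we need a bound that is uniform over all poses. A semialgebraic set has *bounded complexity* if it is a Boolean combination of a bounded number of polynomial inequalities of bounded degree. We use Warren's bound in the form of [21]: $s$ polynomials of bounded degree in $a\le s$ variables have at most $(Cs/a)^a$ sign patterns.

**Lemma A.2.** *Let $S_1,\dots,S_N\subseteq\mathbb R^a$, with $N\ge a$, be independent random semialgebraic sets of bounded complexity. Suppose $\Pr(z\in S_l)\le1/m$ for all $z$ and $l$, where $m$ is a positive integer. The probability that some point lies in at least $h$ of the sets is at most*
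$$
2\,(CmN/a)^a\,\big(3eN/(mh)\big)^h.
$$

**Proof.** Draw $m$ independent copies of each set, the first being the original. Suppose a point lies in at least $h$ first copies. Given the first copies, Markov's inequality shows that with probability at least $1/2$ it lies in at most $2N$ other copies. So the required probability is at most twice the probability that some point lies in at least $h$ first copies and at most $3N$ copies in all.

Condition on all $mN$ sets, and permute the copies of each $S_l$ independently and uniformly. This preserves the joint law. There are at most $(CmN/a)^a$ membership patterns. For a pattern with at most $3N$ members, the number of first copies is a sum of independent Bernoulli variables with mean at most $3N/m$. By Chernoff's bound, it reaches $h$ with probability at most $(3eN/(mh))^h$. Sum over the patterns. ∎

By the Tarski–Seidenberg theorem, the poses that fool a given edge form a set of bounded complexity. For $n'$ unknown poses, apply Lemma A.2 with $a=12n'$, $N=2dn'$ and $h=\omega^2dn'/2$, padding with empty sets. If $m\ge(12e/\omega^2)^2$ and $d$ exceeds a constant, the bound is at most

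$$
2\big[(Cmd)^{12}m^{-\omega^2d/4}\big]^{n'}\le m^{-10n'}.
$$

We use this once with $n'=n$ and constant $m$. For part (b), we also use it at each camera with $n'=1$ and $m=n$. Lemma A.1 supplies the hypothesis. Thus there are $\tau_0=c$ and $\tau_1=M^{-C}$ such that the following hold with probability at least $1-2^{-10n}-n^{-9}\ge1-n^{-8}$.

- **(F1)** For every configuration $g$, fewer than $\omega^2dn/2$ of the $K$-proper edges are $\tau_0$-fooled by at least one of $(g_i,g_j)$, $(g_i,g_j^*)$, $(g_i^*,g_j)$.
- **(F2)** In the setting of part (b), for every $i$ and every pose $h$, at most $\omega d$ edges $ij$ are $\tau_1$-fooled by $(h,g_j^*)$.

For (F2), note that all edges are $M$-proper in that setting. Both events concern only the original matches. We assume them from now on, and the rest of the proof is deterministic.

### A.2 Three consequences of expansion

Call a camera *exposed* to a set $S$ if it has more than $\xi d/2$ neighbors in $S$. If $|S|\le15\omega n$, an exposed camera has $(W\mathbf 1_S)_i-|S|/n\ge\omega$. By (A1),

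$$
\#\{i\text{ exposed to }S\}\le\lambda^2|S|/\omega^2\le\omega|S|.\tag{5}
$$

The next lemma transfers geometric information between the sparse graph and the complete graph.

**Lemma A.3.** *Attach a parameter vector of bounded dimension to each camera. Let $H\subseteq[n]^2$ be defined by a semialgebraic condition of bounded complexity on pairs of these vectors, and put $H_i=\{j:(i,j)\in H\}$. Let $N(i)$ be the neighborhoods in a $(d',\lambda)$-expander. If $\lambda$ is sufficiently small in terms of $\omega$ and these bounds, then all but at most $\omega n$ cameras satisfy*
$$
\left|\frac{|H_i\cap N(i)|}{d'}-\frac{|H_i|}{n}\right|\le\omega.
$$

**Proof.** By [15], every rectangle $S\times S'\subseteq[n]^2$ contains a subrectangle, with sides of sizes at least $c|S|$ and $c|S'|$, that lies inside $H$ or is disjoint from $H$. Call such a rectangle homogeneous. Its complement in $S\times S'$ splits into two rectangles. Iterating a bounded number of times partitions $[n]^2$ into at most $C$ rectangles, of which the inhomogeneous ones have total area at most $\omega^2n^2/2$.

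For each rectangle, expansion and Cauchy–Schwarz give

$$
\sum_{i\in S}\left|\frac{|S'\cap N(i)|}{d'}-\frac{|S'|}{n}\right|\le\lambda n.
$$

Sum the deviations in the lemma over $i$. A homogeneous rectangle contributes at most $\lambda n$, and any other contributes at most $\lambda n+|S||S'|/n$. The total is at most $C\lambda n+\omega^2n/2\le\omega^2n$. Markov's inequality finishes the proof. ∎

**Lemma A.4.** *If $\lambda\le\omega^2/(4k^2)$, the space $\mathcal V$ in Algorithm 1 has dimension $r\le16k^4/\omega^4$.*

**Proof.** Let the columns of $V$ be orthonormal eigenvectors spanning $\mathcal V$, and let $\Sigma$ be the diagonal matrix of the signs of their eigenvalues. Let $V_i$ be the $k\times r$ block of camera $i$. Put $m_i=\|V_i\|_F$ and $P_i=V_i^\top V_i/m_i$, with $P_i=0$ if $m_i=0$. Then $\sum_i\|P_i\|_F^2\le\sum_im_i^2=r$, and

$$
\omega r\le\langle L,V\Sigma V^\top\rangle\le k\sum_{i,j}W_{ij}\|V_i\Sigma V_j^\top\|_F.
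$$

Since $\|V_i\Sigma V_j^\top\|_F^2=m_im_j\langle P_i,\Sigma P_j\Sigma\rangle$, Cauchy–Schwarz and (A1) give

$$
\omega^2r^2\le k^2\Big(\sum_{i,j}W_{ij}m_im_j\Big)\Big(\sum_{i,j}W_{ij}\langle P_i,\Sigma P_j\Sigma\rangle\Big)
\le2k^2r\Big(\lambda r+\frac1n\Big\|\sum_iP_i\Big\|_F^2\Big).
$$

Finally, $\|\sum_iP_i\|_F^2\le\sum_{i,j}\|V_iV_j^\top\|_F\le n\|VV^\top\|_F=n\sqrt r$. Hence $\omega^2r/2\le2k^2\sqrt r$. ∎

### A.3 Recovering one camera from its neighbors

Call camera $i$ *$(M,\tau)$-regular* if:

1. $\|t_i^*\|\le M$;
2. for every line through $t_i^*$, all but at most $2\omega d$ of its neighbors are $M$-clear of that line;
3. for every pose $h$, at most $\omega d$ of the $M$-proper edges $ij$ are $\tau$-fooled by $(h,g_j^*)$.

A neighbor that is clear of a line through $t_i^*$ gives a proper edge. So a regular camera has at most $2\omega d$ improper edges.

*All but at most $3\omega n$ cameras are $(K,\tau_0)$-regular.* Each condition fails for at most $\omega n$ cameras. For the first, use (A2). For the second, choose a worst line $\ell_i$ for each $i$, and apply (A2) and Lemma A.3 to the relation "$j$ is not $K$-clear of $\ell_i$". For the third, collect one offending pose per offending camera into a configuration and apply (F1). Each edge is counted at most twice.

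*In the setting of part (b), every camera is $(4M^3,\tau_1)$-regular.* For distinct $i,j,l$ we have $\|(t_j^*-t_i^*)\times(t_l^*-t_i^*)\|\ge M^{-2}$. If $t_j^*$ and $t_l^*$ are within distance $a$ of one line through $t_i^*$, the same norm is at most $4Ma$. So at most one neighbor fails to be $4M^3$-clear of that line. Condition 3 follows from (F2).

Say that $g$ is *$\rho$-accurate outside $S$* if $D(g_j,g_j^*)\le\rho$ for all $j\notin S$.

**Lemma A.5.** *Let $g$ be $\rho$-accurate outside $S$. Let camera $i$ be $(M,\tau)$-regular, with $M\ge2$ and $\tau\le1$, and not exposed to $S$. Put $\kappa=12M^3/\tau$, and suppose $4M\rho+\sigma\le\eta<1/\kappa$.*

*(i) If $D(h,g_i^*)\le\rho$, then $s_i(h;g,\eta)\ge\frac34(1-q)$.*

*(ii) If $s_i(h;g,\eta)\ge\frac12(1-q)$, then $D(h,g_i^*)\le\kappa\eta$.*

**Proof.** (i) By (R1) and (R2), every proper edge of $E_0\setminus E_b$ from $i$ to a camera outside $S$ supports $h$. The number of these edges is at least

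$$
(1-q-\lambda-\epsilon-\xi/2-2\omega)d\ge(1-q-\epsilon-\xi)d=\tfrac34(1-q)d.
$$

(ii) Write $h=(R,t)$, and let $\ell$ be a line containing $t$ and $t_i^*$. We have $\frac12(1-q)>\epsilon+\xi/2+3\omega$. So some supporting neighbor $j$ lies outside $S$, is $M$-clear of $\ell$, and has an edge that is neither in $E_b$ nor $\tau$-fooled by $(h,g_j^*)$.

Since $\|t-t_j^*\|\ge1/M$, (R1) and (R2) give $r_{ij}^0(h,g_j^*)\le2\eta<\tau$. The edge is not fooled, so it belongs to $E_0$, and the pair $(h,g_j^*)$ satisfies

$$
\|R-R_i^*\|+\|\gamma_{ij}-\gamma_{ij}^*\|\le\Delta_{ij}\le2\eta/\tau.
$$

With $a=\|t-t_i^*\|$,

$$
\|\gamma_{ij}-\gamma_{ij}^*\|\ge\|\gamma_{ij}\times\gamma_{ij}^*\|
=\frac{a\operatorname{dist}(t_j^*,\ell)}{\|t-t_j^*\|\,\|t_i^*-t_j^*\|}
\ge\frac{a}{2M^2(a+2M)}\ge\frac{\min(a,1)}{6M^3}.
$$

As $\kappa\eta<1$, this forces $a<1$. Therefore $D(h,g_i^*)\le6M^3\Delta_{ij}\le\kappa\eta$. ∎

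Keep the hypotheses on $g$ and $i$, and let $\eta>0$ be arbitrary. Then $\mathrm{Resect}(g,\eta)$ returns for camera $i$ a pose with error at most

$$
\kappa(\eta+8M\rho+2\sigma),\quad\text{provided this is less than }1.\tag{6}
$$

Indeed, by (i) the search stops at a tolerance of at most $\max(\eta,8M\rho+2\sigma)$, and (ii) applies.

### A.4 Consistency certifies accuracy

The next proposition is where the threshold $(1-q)/4$ is essential.

**Proposition A.6.** *There is a constant $\eta_0>0$ such that the following holds. If $\sigma\le\eta\le\eta_0$ and $g$ is $\eta$-consistent, then for some similarity $\Phi$, the configuration $\Phi g$ is $C\eta$-accurate outside at most $10\omega n$ cameras. The median distance in $\Phi g$ lies in $[1/(2K),3K]$.*

**Proof.** *Step 1: most cameras have an accurate relative pose with more than half of all cameras.* Let $H$ be the graph of all pairs, observed or not, with $t_i\ne t_j$ and $\Delta_{ij}\le2\eta/\tau_0$. This is a semialgebraic relation of bounded complexity. Discard:

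- the at most $5\omega n$ cameras with support below $\frac34(1-q)$;
- the at most $3\omega n$ cameras that are not $(K,\tau_0)$-regular;
- the cameras at which $g$ $\tau_0$-fools more than $\omega d$ proper edges, at most $\omega n$ by (F1);
- the at most $\omega n$ exceptions in Lemma A.3 for $H$ and $([n],E_0)$.

Let $U$ be the remaining set. A camera $i\in U$ has at least

$$
\big(\tfrac34(1-q)-\epsilon-3\omega\big)d=\big(\tfrac12(1-q)+\xi-3\omega\big)d
$$

supporting edges that are proper, unfooled and outside $E_b$. They satisfy $r_{ij}^0\le2\eta<\tau_0$, so they belong to both $E_0$ and $H$. Lemma A.3, with $d'=(1-q)d$, gives $|H_i|\ge(\frac12+\xi-4\omega)n$. Hence

$$
|H_i\cap U|\ge\big(\tfrac12+\xi-14\omega\big)n\ge\tfrac12(1+\xi)n\qquad(i\in U).\tag{7}
$$

From now on, adjacency refers to $H$ restricted to $U$.

*Step 2: rotations.* By (7), any two cameras in $U$ have at least $\xi n$ common neighbors. So all $A_i$ with $i\in U$ are within $C\eta$ of each other. After a global rotation, $\|A_i-I\|\le C\eta$ on $U$. Consequently $\|\gamma_{ij}-\gamma_{ij}^*\|\le C\eta$ for adjacent $i,j$.

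*Step 3: triangulation.* Suppose $i$ is adjacent to two cameras $j,l$ with location errors at most $\rho$, and $\|\gamma_{ij}^*\times\gamma_{il}^*\|\ge1/(4K^4)$. Put $z=t_i-t_i^*$. Then

$$
z\times\gamma_{ij}=(t_j-t_j^*)\times\gamma_{ij}-(t_i^*-t_j^*)\times\gamma_{ij}
$$

has norm at most $\rho+C\eta$, and likewise for $l$. The triangle inequality for sines gives

$$
\|z\|\,\|\gamma_{ij}\times\gamma_{il}\|\le\|z\times\gamma_{ij}\|+\|z\times\gamma_{il}\|.
$$

For small $\eta_0$ we conclude that $\|z\|\le C(\rho+\eta)$.

This applies whenever $i$ has more than $\omega n$ neighbors with location error at most $\rho$. Choose one of them as $j$. By (A2), another, $l$, is $K$-clear of the line $t_i^*t_j^*$. The sine at $i$ is then at least $1/(2K^2)$.

*Step 4: locations.* By (7) and (A2), there are adjacent $a,b$ with $\|t_a^*-t_b^*\|\ge1/K$. Translate and scale so that $t_a=t_a^*$ and $\|t_a-t_b\|=\|t_a^*-t_b^*\|$. Then $\|t_b-t_b^*\|\le C\eta$.

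Let $S_1$ consist of the common neighbors of $a,b$ that are $K$-clear of the line $t_a^*t_b^*$. We have $|S_1|\ge\xi n/2$. Each member sees $a$ and $b$ at an angle with sine at least $1/(4K^4)$, so its location error is at most $C\eta$.

Let $S_2$ consist of the cameras in $U$ with more than $\omega n$ neighbors in $S_1$. Their errors are also at most $C\eta$. Counting adjacencies with $S_1$ gives

$$
\tfrac12(1+\xi)n|S_1|\le|S_2||S_1|+\omega n^2,
$$

so $|S_2|\ge n/2$. By (7), every camera of $U$ has at least $\xi n/2>\omega n$ neighbors in $S_2$. A third triangulation bounds all errors on $U$ by $C\eta$.

Finally, by (A2), at least $((1-10\omega)^2-\omega)n^2>n^2/2$ ordered pairs in $U$ have true distance in $[1/K,2K]$. For small $\eta_0$ this proves the claim about the median. ∎

### Proof of the main theorem

Put $\kappa=12K^3/\tau_0$, and decrease $\eta_0$ so that $\kappa\eta_0<1$. Let $\theta=1/(100K^2\kappa^2)$. Choose $C_1\ge(K+2)/\eta_0$ to be at least $2K$ times the constant $C$ of Proposition A.6. The nets in Step 1 of the algorithm have a fixed ratio of radius to mesh, so their size $k$ is a constant. Finally, choose $\lambda_0$ small enough for all the preceding statements. None of the earlier constants depends on $d$ or $\lambda$.

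*The invariant.* Consider the following property at the start of a round.

> **(I)** There are a similarity $\Phi$ with scale in $[1/(2K),3K]$ and a set $S$ of at most $10\omega n$ cameras such that $D(g_i,\Phi^{-1}g_i^*)\le C_1\eta$ for all $i\notin S$.

It holds initially, with $\Phi$ the identity, by (A2). We show that if (I) holds and $\sigma\le\theta\eta/2$, then the round succeeds and (I) holds again. Supports are invariant under similarities, so we measure all errors after applying $\Phi$. "Regular" means $(K,\tau_0)$-regular.

Choose at each camera a trial pose nearest to $\Phi^{-1}g_i^*$. The resulting configuration $\tilde g$ is $\rho$-accurate outside $S$, where $\rho=\theta\eta/(8K)$. In particular, $4K\rho+\sigma\le\theta\eta$. Let $z\in\{0,1\}^{kn}$ indicate these choices. Then

$$
(Lz)_{i,a}=s_i(g_i^a;\tilde g,\theta\eta),\qquad\|z\|=\sqrt n,\qquad\|Lz\|\le2\sqrt{kn}.
$$

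The component of $Lz$ orthogonal to $\mathcal V$ has norm at most $\omega\sqrt n$. So some enumerated $y$ satisfies $\|y-Lz\|\le2\omega\sqrt n$. At most $16\omega^2n/\xi^2\le\omega n$ cameras have a coordinate in which $y$ and $Lz$ differ by more than $\xi/2$.

Take any other camera that is regular, outside $S$, and not exposed to $S$. By Lemma A.5(i), its nearest trial pose has support at least $\frac34(1-q)$. The pose selected by $y$ therefore has support at least $\frac34(1-q)-\xi\ge\frac12(1-q)$. By Lemma A.5(ii), its error is at most $\kappa\theta\eta$. By (5), this covers all but at most $(1+3+10+1)\omega n=15\omega n$ cameras.

Now apply Resect. By (5) and (6), the result is $\rho'$-accurate with $\rho'=10K\kappa^2\theta\eta$, outside a set $S'$ of at most $4\omega n$ cameras. Here $S'$ consists of the irregular cameras and those exposed to the previous exceptional set.

Our choice of $\theta$ gives $4K\rho'+\sigma\le\eta/2$. By Lemma A.5(i), every camera outside $S'$ and not exposed to $S'$ has support at least $\frac34(1-q)$ at tolerance $\eta/2$. At most $5\omega n$ cameras are excluded, so this candidate is $\eta/2$-consistent.

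The round therefore succeeds. Proposition A.6 applies to whichever consistent candidate is chosen. After rescaling, its median distance is $1$, so its aligning similarity has scale in $[1/(2K),3K]$. This restores (I) with $\eta/2$.

*Part (a).* We may assume $\sigma\le\theta\eta_0/2$. Every round with $\eta\ge2\sigma/\theta$ succeeds, including the first. Any later successful round only lowers the tolerance. So $\hat g$ is consistent at the tolerance $\max(2^{-T}\eta_0,2\sigma/\theta)$, which lies in $[\sigma,\eta_0]$. Proposition A.6 gives (a), since $10\omega=\xi^2/10$.

*Part (b).* Every camera is now $(4M^3,\tau_1)$-regular. Start from the error $\rho=C(\sigma+2^{-T})$ and the exceptional set of part (a). By (6), one application of Resect multiplies the error bound by at most $M^C$, and only the exposed cameras are exceptional afterwards. By (5), the exceptional set shrinks by a factor of at least two. After $\lceil\log_2n\rceil$ applications it is empty, and the error is at most $M^{C\log n}(\sigma+2^{-T})$. If this is less than $1$, the proviso in (6) holds at every application.

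*Running time.* By Lemma A.4, each round has a constant number of candidates. Resect tries at most $T+C$ tolerances per camera, because finite residuals are at most $1$. Each trial involves $O(d)$ polynomials of bounded degree in twelve variables. A point realizing each of their sign patterns can be computed in $d^{O(1)}$ operations [22], and it suffices to test these points. The remaining steps are linear algebra and counting. ∎

## B Explanation of the bounds in Table 1 and their optimality

**Proof of Corollary 2.2.** For regular graphs, (A1) holds with $\lambda=3/\sqrt d$. In the Erdős–Rényi case, $([n],E_0)\sim G(n,(1-q)p)$. The Chernoff and matrix Bernstein inequalities give (A1) with high probability, with $\lambda=O(\sqrt{\log n/((1-q)np)})$.

For large $K$, a Gaussian point fails to be $K$-clear of a given line with probability at most $\omega/2$, uniformly in the line. These regions have bounded VC dimension, so (A2) holds with probability $1-o(1)$.

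The Carbery–Wright inequality [23] states that a nonzero polynomial $P$ of degree at most two in a standard Gaussian vector satisfies $\Pr(|P|\le s\|P\|_{L^2})\le C\sqrt s$. For $P=\tilde X^\top Q\tilde X$ we have $\|P\|_{L^2}\ge c\|Q\|$. Also, $\Pr(\|\tilde X\|^2>\tau^{-1/2})\le4\tau^{1/2}$. So the probability in (A3) is at most $C\tau^{1/4}$ for $\tau\le1$, with an absolute constant. This gives (A3) for large $K$.

Finally, a Gaussian point lies within $n^{-2}$ of a given line with probability at most $n^{-4}$. A union bound over triples, together with the Gaussian tail bound, gives $M\le n^2$ with probability $1-o(1)$. Condition on the graph and the cameras, and apply Theorem 2.1(b). ∎

**Proof of Theorem 2.3.** We apply the half-the-distance argument of coding theory to a cut. Fix a small $\zeta>0$, and split the cameras into two sides uniformly at random. At a given camera, the number of crossing edges of $E_0$ differs from half its $E_0$-degree by more than $\zeta d$ with probability at most $2e^{-\zeta^2d}$. Each such event depends on $O(d^2)$ others. Since $d\ge1/\lambda$, the Lovász local lemma gives a split with no such deviation. Both sides are nonempty.

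Color the crossing edges of $E_0$ alternately along Euler tours, after joining the vertices of odd degree to an auxiliary vertex. This divides them into sets $F_1,F_2$, each of maximum degree at most

$$
\tfrac14(1+\lambda)(1-q)d+\tfrac12\zeta d+1\le\epsilon d.
$$

Draw an instance of the Gaussian model. Form a second instance by applying a fixed half-turn $O$ about the origin to the cameras of one side, and to the scene points of the edges inside that side. The two instances have the same law. Their matches differ only on $F_1\cup F_2$.

In the first instance, let the adversary replace the matches on $F_1$ by those of the second. In the second, let it replace the matches on $F_2$ by those of the first. The observed data are now identical.

Across the cut, the relative rotations $R_i^{*\top}R_j^*$ of the two instances differ by $\|O-I\|=2$. An output with error below $1/2$ has each relative rotation at distance less than $1$ from the truth. So no output has error below $1/2$ for both instances, and one of the two adversaries succeeds with probability at least $1/2$. ∎

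**Proof of Proposition 2.5.** The probability that some $m$ cameras span at least $3m/2$ edges is at most

$$
(en/m)^m\big(emd/(3n)\big)^{3m/2}\le(9md^3/n)^{m/2}.
$$

In the stated range this is at most $2^{-m}$, and it tends to zero for each fixed $m$. So the sum over $m$ tends to zero.

Every set in this range then has a vertex of degree at most two. Its cameras can therefore be ordered so that each has at most two earlier neighbors. Place them in this order. Suppose the next camera has two matches to earlier cameras, and its two bearings form an angle $\alpha\in[0,\pi]$. Choose distinct points $X,X'$ on the two rays of the earlier cameras. Infinitely many locations see the segment $XX'$ at the angle $\alpha$. Choose an unused one, and rotate the two bearings onto the directions of $X$ and $X'$. With fewer matches, drop the missing conditions. ∎

## C Proof of Theorem 2.4

We omit the stars. Give camera $i$ a velocity $\dot t_i$ and an angular velocity $a_i$, and put $v_i=\dot t_i-a_i\times t_i$. The bearing of a point $X$ is stationary exactly when $\dot X-v_i-a_i\times X$ is parallel to $X-t_i$.

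For an edge $e=ij$, let $\nu_e$ be a normal to the plane $t_it_jX_e$. The two conditions on $\dot X_e$ have a solution, necessarily unique, exactly when

$$
\nu_e^\top(v_i-v_j)+(X_e\times\nu_e)^\top(a_i-a_j)=0.\tag{8}
$$

With $\nu_e=(X_e-t_i)\times(t_i-t_j)$, the coefficients are polynomials in the locations and scene points. So the rank of (8) is maximal and locally constant at generic parameters.

Apply the constant rank theorem to the map from poses and points to bearings. Near the truth, its fiber is a manifold whose dimension is the nullity of (8). This fiber corresponds to the nearby zeros of the residuals, since two such rays meet in a unique point. Similarities account for seven dimensions: constant $a_i$, and $v_i=b+st_i$. Hence the truth is isolated up to similarity exactly when (8) has generic rank $6n-7$.

*Necessity.* Factor out these seven motions. This leaves $3n-3$ columns for $a$ and $3n-4$ columns for $v$. Take a nonzero minor of order $6n-7$, and apply the Laplace expansion along the two groups of columns. Its rows split into a set $F_0$ of $3n-3$ edges that is independent in the $a$-columns, and a set $F$ of $3n-4$ edges that is independent in the $v$-columns.

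On any two or more cameras, the $v$-parts of the rows annihilate the four-dimensional space $v_i=b+st_i$. So $F$ satisfies (2). The $a$-parts annihilate constant vectors, so $|F'|\le3|V(F')|-3$ for all nonempty $F'\subseteq F_0$. Nash-Williams' theorem [24] states that $3n-3$ edges with this property split into three spanning trees.

*Sufficiency.* It is enough to find one choice of parameters with rank $6n-7$. We first choose generic vectors $\nu_e$ for $e\in F$, and then construct the locations from them.

For any two cameras $l,l'$, adding an edge $ll'$ to $F$ gives three spanning trees, by (2) and [24]. Assigning the three coordinate vectors as normals on these trees gives rank $3n-3$ for the system

$$
\nu_e^\top(v_i-v_j)=0.\tag{9}
$$

Generic normals therefore give the same rank. So on $F$ alone, (9) has rank $3n-4$ and has a nonconstant solution $t$. Moreover $t_l\ne t_{l'}$, since otherwise $t$ would also solve the system with $ll'$ added.

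Use $t$ as the camera locations. For $e\in F$ we have $\nu_e\perp t_i-t_j$. Choose $X_e$ off the baseline, in the plane through $t_i,t_j$ with normal $\nu_e$.

Next choose an orthonormal basis $b_1,b_2,b_3$ with no member orthogonal to any $t_i-t_j$. For an edge $e=ij$ of the $m$-th given tree, take a unit vector $\nu_e$ orthogonal to both $b_m$ and $t_i-t_j$, and put

$$
X_e=t_i+\Lambda\,(\nu_e\times b_m),\qquad\Lambda>0.
$$

This point is off the baseline, and the plane $t_it_jX_e$ has normal $\nu_e$. Divide row $e$ of (8) by $\Lambda$ and let $\Lambda\to\infty$. The row tends to $b_m^\top(a_i-a_j)=0$.

In the limiting system, the three trees force $a_i$ to be constant. The rows of $F$ then reduce to (9), which leaves four dimensions for $v$. So the limiting system has rank $6n-7$, and so does (8) for all large $\Lambda$. ∎
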